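# ON THE MINIMAX EFFICIENCY OF MEAN ESTIMATORS IN THE GROWTH CURVE MODEL WITH A SINGULAR WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal Growth Curve model with $p$ repeated measurements, a $q\times k$ mean parameter and $n$ residual degrees of freedom is considered. The mean squared error matrix of an estimator is compared with the dispersion of generalized least squares based on the true covariance matrix. The smallest ratio that any estimator can guarantee over all covariance matrices with condition number at most $K$ is determined asymptotically, when $(p-q)/n\to c\in[1,\infty)$ and $k/n\to0$. For $c>1$ the result is uniform in $K$. For fixed $K$, the limit is attained by a convex combination of ordinary least squares and finitely many ridge-weighted estimators, and one ridge term suffices if $c\ge 9/8$. As $c\to1$ and $K\to\infty$, the limit is asymptotic to $\pi^2K/\{4\log^2(c-1+1/K)\}$. In contrast, whenever $n\ge q+2$ and $p\ge n+q$, the estimator based on the Moore-Penrose inverse has a larger worst-case ratio than ordinary least squares.

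## 1. Introduction

Matrices are real, a prime denotes transposition, $D[\cdot]$ is the dispersion and $\le$ is the Löwner order. The eigenvalues of a symmetric matrix are written $\lambda_1\ge\lambda_2\ge\cdots$. Consider the Growth Curve model [16]
$$Y\sim N_{p,n+k}(ABC,\Sigma,I_{n+k}),$$
where $A$: $p\times q$ and $C$: $k\times(n+k)$ are known and have ranks $q<p$ and $k$, while $B$ and $\Sigma>0$ are unknown. The residual matrix is $W=Y(I-C'(CC')^{-1}C)Y'\sim W_p(\Sigma,n)$. A weight matrix $M$ gives the estimator
$$\widehat B(M)=(A'MA)^{-1}A'MYC'(CC')^{-1}.$$

The ideal weight is $\Sigma^{-1}$. For an arbitrary estimator $\widehat B$, let $\rho(\widehat B)=\rho(\widehat B;B,\Sigma)$ be the smallest number such that
$$E[\operatorname{vec}(\widehat B-B)\operatorname{vec}'(\widehat B-B)]\le\rho(\widehat B)\,(CC')^{-1}\otimes(A'\Sigma^{-1}A)^{-1}.$$
The Kronecker product equals $D[\widehat B(\Sigma^{-1})]$, so $\rho$ measures the cost of not knowing $\Sigma$. Put
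$$\rho_K(\widehat B)=\sup\{\rho(\widehat B;B,\Sigma):B\in\mathbb R^{q\times k},\ \lambda_1(\Sigma)\le K\lambda_p(\Sigma)\},\qquad R_n(K)=\inf_{\widehat B}\rho_K(\widehat B).$$
The infimum is over all estimators, including biased and nonlinear ones. Two benchmarks are classical (see [1, 11] and [12, Chapter 4]).

PROPOSITION 1.1.

(i) (Kantorovich inequality) $\rho_K(\widehat B(I_p))=(K+1)^2/(4K)$.

(ii) *If $n\ge p$ and $n>p-q+1$, then $\widehat B(W^{-1})$ is unbiased and*
$$D[\widehat B(W^{-1})]=\frac{n-1}{n-1-p+q}\,D[\widehat B(\Sigma^{-1})].$$

When $p>n$, the Moore-Penrose inverse $W^+$ has been used in place of $W^{-1}$; see, e.g., [13]. Its first two moments were found by Cook and Forzani [4] for $\Sigma=I_p$. Imori and von Rosen [9] bounded them for general $\Sigma$, and asymptotic formulas are given in [2]. Dispersion bounds for a mean estimator based on $W^+$ appear in [10]. It is pointed out in [9] that the reason for substituting $W^+$ is often unclear. This raises two questions: how much efficiency can a singular Wishart matrix guarantee, and which estimator delivers it?

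Both are answered below under the assumption
$$n\to\infty,\qquad d/n\to c\in[1,\infty),\qquad k/n\to0,\qquad\text{where } d=p-q.\tag{1.1}$$
No restriction is placed on $q$. For $K>1$ put $\delta=1-1/K$. Let $F$ be the Marchenko-Pastur law, with density $\{4c-(x-1-c)^2\}_+^{1/2}/(2\pi x)$. For probability measures $\omega$ on $[0,\delta]$ define
$$h_\omega(x)=1+\int\frac{Kv(\delta-v)\,x}{vx+(1-v)(c-v)}\,d\omega(v),\qquad \varphi(c,K)=\max_\omega\Big(\int\frac{dF}{h_\omega}\Big)^{-1}.\tag{1.2}$$

The main result, Theorem 3.3, states that $R_n(K)/\varphi(c,K)\to1$ for each $K>1$, uniformly in $K$ if $c>1$. It also gives an unbiased estimator which attains the limit for fixed $K$. Thus $\varphi$ replaces the Kantorovich constant when a singular Wishart matrix is available. Theorems 3.5 and 3.6 evaluate $\varphi$, and Theorem 3.7 treats $\widehat B(W^+)$ in finite samples. For $q=k=1$, $\varphi$ is also the limiting minimax variance ratio of an estimated minimum variance portfolio under normality.

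Among earlier results, Donoho and Ghorbani [6] obtain Kantorovich-type guarantees by optimizing eigenvalue shrinkage in a spiked model. Dicker [5] proves that ridge regression is asymptotically minimax over spheres when the design covariance is the identity. The papers [14, 15, 19] study the best spectral filter for a given covariance and signal. Combining one ridge estimator with a fixed target was proposed for portfolios in [3]. Here the whole covariance matrix is unknown and restricted only through its condition number, and the lower bound covers every estimator.

## 2. Preparation

After a reparametrization and orthogonal transformations, we may take $A=(I_q,0)'$ and $C=(I_k,0)$. Then $Y=(Y_0,X)$, where $X$: $p\times n$ is centred and $W=XX'$. Let $X_1$ consist of the first $q$ rows of $X$ and $Z$ of the last $d$ rows. If $w=w(X)$ is square integrable and $w'A=I_q$, then $w'Y_0$ is unbiased with dispersion $I_k\otimes E[w'\Sigma w]$.

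For $\zeta>0$ write $\widehat B_\zeta=\widehat B((W+n\zeta I_p)^{-1})$, and let $\widehat B_\infty=\widehat B(I_p)$. By block inversion, $\widehat B_\zeta$ corresponds to
$$w'=\big(I_q,\,-X_1Z'(ZZ'+n\zeta I_d)^{-1}\big).$$

Fix a unit vector $\ell\in\mathbb R^q$ and put $y=X_1'\ell$. The pairs $(y_j,z_j)$, where $z_j$ is a column of $Z$, are independent. Their common dispersion $S$ is a compression of $\Sigma$. Write
$$y_j=\beta'z_j+\tau\varepsilon_j,\qquad z_j\sim N_d(0,\Psi),$$
with $\varepsilon_j$ standard normal and independent of $z_j$. Then $\tau^2=\ell'(A'\Sigma^{-1}A)^{-1}\ell$. Choose coordinates in which $\Psi=\operatorname{diag}(\psi_i)$, and put
$$\nu_i=\psi_i\beta_i^2/\tau^2,\qquad \sigma_y^2=D[y_j].$$
With an independent pair $(y_0,z_0)$, let
$$r(\zeta)=y_0-z_0'(ZZ'+n\zeta I)^{-1}Zy,\qquad r(\infty)=y_0.$$
If the constants $\theta_j$ sum to one and the $\zeta_j$ are functions of $Z$, then
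$$\rho\Big(\sum_j\theta_j\widehat B_{\zeta_j}\Big)=\max_\ell\ \tau^{-2}E\Big[\Big(\sum_j\theta_jr(\zeta_j)\Big)^2\Big].\tag{2.3}$$

The first lemma translates the bound on the condition number into these parameters.

LEMMA 2.1. *Put $v_i=1-\psi_i$.*

(i) *If $K^{-1}I\le S\le I$, there is a probability measure $\omega$ on $[0,\delta]$ such that, for all functions $f$,*
$$\sum_i\nu_if(v_i)=\int Kv(\delta-v)f(v)\,d\omega(v).$$

(ii) *Suppose that $0<v_i<\delta$, that $\nu_i=Kv_i(\delta-v_i)\omega_i$ with $\sum\omega_i=1$, and that $\tau^{-2}=1+\sum\nu_i/v_i$. Then $S\ge K^{-1}I$.*

*Proof.* In (i), if $v_i\in\{0,\delta\}$, one of the semi-definite matrices $I-S$ and $S-K^{-1}I$ has a zero diagonal element. This forces $\nu_i=0$, so such coordinates may be deleted.

The Schur complement of $\Psi-aI$ in $S-aI$ equals
$$a\tau^2\Big\{a^{-1}-\tau^{-2}-\sum_i\frac{\nu_i}{\psi_i-a}\Big\}.$$
Hence $S\le I$ and $S\ge K^{-1}I$ are equivalent to, respectively,
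$$\sum_i\frac{\nu_i}{v_i}\le\tau^{-2}-1,\qquad \sum_i\frac{\nu_i}{\delta-v_i}\le K-\tau^{-2}.$$
Adding these gives $\sum\nu_i/\{Kv_i(\delta-v_i)\}\le1$. Statement (i) follows by placing any remaining mass at $0$. Under the conditions of (ii), both inequalities are equalities. □

Suppose next that $d/n\to c$, that $\Psi\le I$, and that the empirical distribution of the $\psi_i$ tends to $\mu$. By Silverstein [17], the eigenvalue distribution of $H=Z'Z/n$ converges weakly, in probability, to a non-random law. For $\zeta>0$, the limit $m=m(\zeta)$ of $n^{-1}\operatorname{tr}(H+\zeta I)^{-1}$ is the positive solution of
$$\zeta m+c\int\frac{m\psi}{1+m\psi}\,d\mu(\psi)=1.\tag{2.4}$$
Put $m(\infty)=0$, $m_j=m(\zeta_j)$ and
$$\eta(\zeta_1,\zeta_2)=c\int\frac{m_1\psi}{1+m_1\psi}\,\frac{m_2\psi}{1+m_2\psi}\,d\mu(\psi).$$
For $\zeta_1=\zeta_2$, the next lemma is the familiar formula for the risk of ridge regression (see, e.g., [8]). A proof of the version needed here is included.

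LEMMA 2.2. *Under these assumptions, for fixed $\zeta_1,\zeta_2\in(0,\infty]$ and uniformly in $\beta$ and $\tau$,*
$$E[r(\zeta_1)r(\zeta_2)]=\frac{\tau^2}{1-\eta(\zeta_1,\zeta_2)}\Big\{1+\sum_i\frac{\nu_i}{(1+m_1\psi_i)(1+m_2\psi_i)}\Big\}+o(\sigma_y^2).$$

*Proof.* Append $(y_0,z_0)$ to $(y,Z)$, obtaining $(\tilde y,\tilde Z)$. Put $G_j=m_j^{-1}(\tilde Z'\tilde Z/n+\zeta_jI)^{-1}$, with $G_j=I$ if $\zeta_j=\infty$. These matrices have bounded norms.

For distinct finite $\zeta_j$, the resolvent identity shows that $n^{-1}\operatorname{tr}G_1G_2$ tends to $(m_1-m_2)/\{m_1m_2(\zeta_2-\zeta_1)\}$. By (2.4), this means
$$n^{-1}\operatorname{tr}G_1G_2\to\{1-\eta(\zeta_1,\zeta_2)\}^{-1}\tag{2.5}$$
in probability. The case $\zeta_1=\zeta_2$ follows by continuity, and the case of an infinite $\zeta_j$ is immediate.

Block inversion gives $r(\zeta_j)=u'G_j\tilde y/(u'G_ju)$, where $u$ is the last coordinate vector. By orthogonal invariance, $u$ may be replaced by an independent uniform unit vector. Then $u'G_ju\to1$ in probability, and its reciprocal has bounded moments of every order. Moreover, $E[(u'G_j\tilde y)^4]=O(\sigma_y^4)$. Consequently,
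$$E[r(\zeta_1)r(\zeta_2)]=n^{-1}E[\tilde y'G_1G_2\tilde y]+o(\sigma_y^2).$$

Let $\xi_i'$ be the rows of $\tilde Z$. Changing the sign of one row leaves $G_1$ and $G_2$ unchanged, so
$$E[\tilde y'G_1G_2\tilde y]=\tau^2E[\operatorname{tr}G_1G_2]+\sum_i\beta_i^2E[\xi_i'G_1G_2\xi_i].$$
If $G_{j,i}$ is formed without the $i$th row, then
$$G_j\xi_i=\frac{G_{j,i}\xi_i}{1+m_j\xi_i'G_{j,i}\xi_i/n}.$$
Here $\xi_i\sim N(0,\psi_iI)$ is independent of $G_{j,i}$, and $G_j-G_{j,i}$ has bounded norm and rank at most one. Each quadratic form in $\xi_i$, divided by $n\psi_i$, may therefore be replaced by the corresponding normalized trace, with $L^2$ error $O(n^{-1/2})$ uniformly in $i$. Now (2.5) gives the result. □

The minimax problem will be reduced to the following game.

DEFINITION 2.3. For $0\le t<1/c$ put
$$e_t(v)=\frac{1-t}{1-tv},\qquad \zeta(t)=\frac{(1-t)(1-ct)}{t},$$
with $\zeta(0)=\infty$. For a probability measure $\theta$ with compact support in $[0,1/c)$, and $v\in[0,\delta]$, put
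$$L_K(\theta,v)=\iint\frac{1+Kv(\delta-v)e_s(v)e_t(v)}{1-cst}\,d\theta(s)\,d\theta(t),$$
and let $L_K(\theta,\omega)=\int L_K(\theta,v)\,d\omega(v)$.

LEMMA 2.4. *Let $c\ge1$ and $K>1$, and let $\theta$ range over the probability measures on $[0,\delta/c]$.*

(i) *$\min_\theta L_K(\theta,\omega)\ge(\int dF/h_\omega)^{-1}$. If $\omega$ consists of $J$ atoms in $(0,\delta)$, equality is attained by a $\theta$ supported on $0$ and $J$ further points.*

(ii) *$\varphi(c,K)=\min_\theta\max_vL_K(\theta,v)$. There is a saddle point $(\theta^*,\omega^*)$ with finite supports, and the support of $\omega^*$ lies in $(0,\delta)$.*

*Proof.* Put $\Delta_t(x)=1+t(x-1-c)+ct^2$, and let $d\varsigma=x\,dF/c$, which is a semicircle law. The function $1/\Delta_t$ generates, in powers of $\sqrt c\,t$, the Chebyshev polynomials of the second kind that are orthonormal for $\varsigma$. A product of three of them has integral one if their degrees are $i+j$, $i+l$, $j+l$ for non-negative integers $i,j,l$. Otherwise the integral is zero. Therefore
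$$\int\frac{d\varsigma}{\Delta_s\Delta_t\Delta_a}=\frac1{(1-cst)(1-csa)(1-cta)}$$
for $s,t\in[0,1/c)$ and $a\in[0,1/c]$. The case $a=c=1$ follows by dominated convergence.

Now $c\Delta_{1/c}=x$ and $c\Delta_{v/c}=vx+(1-v)(c-v)$. Hence $g_\theta=\int(1-t)\Delta_t^{-1}d\theta(t)$ satisfies
$$\int g_\theta\,dF=1,\qquad L_K(\theta,\omega)=\int g_\theta^2h_\omega\,dF.\tag{2.6}$$
The Cauchy-Schwarz inequality gives the inequality in (i), with equality exactly when $g_\theta$ is proportional to $1/h_\omega$.

If $\omega$ has masses $\omega_i$ at $v_1,\dots,v_J\in(0,\delta)$, then
$$h_\omega(x)=1+\sum_iK(\delta-v_i)\omega_i\,\frac{x}{x+\zeta(v_i/c)}.\tag{2.7}$$
This function increases between its poles, so it has $J$ real zeros, each with positive derivative. Since $\zeta(t)$ decreases, all the poles lie to the left of $-\zeta(\delta/c)$. So do the zeros, because
$$h_\omega(-\zeta(\delta/c))=1-\sum_i\omega_i\frac{v_i(c-\delta)}{c-\delta v_i}>0.$$
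Thus $1/h_\omega$ is a positive combination of $1$ and $J$ functions $1/(x+\zeta(t_j))=t_j/\Delta_{t_j}(x)$, with $0<t_j<\delta/c$. After normalization it is some $g_\theta$, which proves (i).

The kernel defining $L_K$ is continuous. It is also positive semi-definite, as is seen by expanding $(1-cst)^{-1}$. So $L_K$ is continuous, convex in $\theta$ and linear in $\omega$, on weakly compact convex sets. By the minimax theorem [18] it has a saddle point $(\theta^*,\omega^*)$.

The function $L_K(\theta^*,\cdot)$ is analytic near $[0,\delta]$, and it is larger in the interior than at the endpoints. It therefore has finitely many maximizers, all interior, and these carry $\omega^*$. By (i), the value of the game is (1.2). Moreover, $g_{\theta^*}$ equals $g_\theta$ for a finitely supported $\theta$, and by (2.6) this $\theta$ can replace $\theta^*$. □

Rescaling $s,t,v$ by $\delta$ in (ii) shows that $\varphi$ is continuous in $K$. The point mass $\theta$ at zero gives $1\le\varphi(c,K)\le(K+1)^2/(4K)$.

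## 3. Main results

### 3.1. An upper bound

Let $H=Z'Z/n$, an $n\times n$ matrix. In the original coordinates its non-zero eigenvalues are those of $PWP/n$, where $P=I-A(A'A)^{-1}A'$. For $0<t<1/c$, let $\hat\zeta_t$ be the smallest $\zeta$ such that
$$\zeta\ge\frac{\zeta(t)\lambda_1(H)}{(1+\sqrt c)^2},\qquad 1-\frac{\{\operatorname{tr}(H+\zeta I)^{-1}\}^2}{n\operatorname{tr}(H+\zeta I)^{-2}}\le ct^2.\tag{3.8}$$
The left side of the second inequality is non-increasing in $\zeta$, by differentiation and the Cauchy-Schwarz inequality. It tends to zero as $\zeta\to\infty$, so $\hat\zeta_t$ exists. Put $\hat\zeta_0=\infty$ and
$$\widetilde B_\theta=\int\widehat B_{\hat\zeta_t}\,d\theta(t).$$
The weights $w$ of this estimator do not change when $X$ is multiplied by a constant.

THEOREM 3.1. *Assume (1.1), and let $\theta$ be a fixed probability measure with finite support in $[0,1/c)$. Then $\widetilde B_\theta$ is unbiased for large $n$, and there is a sequence $\epsilon_n\to0$ such that, for all $K>1$,*
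$$\rho_K(\widetilde B_\theta)\le\max_{0\le v\le\delta}L_K(\theta,v)+\epsilon_nK.$$

*Proof.* Consider any sequence of triples $(K,\Sigma,\ell)$ with $\lambda_1(\Sigma)\le K\lambda_p(\Sigma)$. It suffices to bound the expression in (2.3) along a subsequence. Scale $\Sigma$ so that $\lambda_1(\Psi)=1$. We may assume that the empirical distribution of the $\psi_i$ tends to some $\mu$. By Gaussian concentration of the largest singular value, we may also assume that $\lambda_1(H)$ tends in probability to a constant $\kappa\in[1,(1+\sqrt c)^2]$.

By (2.5), the left side of the second inequality in (3.8) tends to $\eta(\zeta,\zeta)$. This continuous function either decreases strictly to zero or vanishes identically. Hence $\hat\zeta_t\to\zeta_t$ in probability, where $\zeta_t$ is the smallest $\zeta\ge\zeta(t)\kappa/(1+\sqrt c)^2$ with $\eta(\zeta,\zeta)\le ct^2$. The Cauchy-Schwarz inequality gives
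$$0\le\eta(\zeta_s,\zeta_t)\le cst.\tag{3.9}$$

We claim that $m_t=m(\zeta_t)\ge t/(1-t)$. If $\eta(\zeta_t,\zeta_t)=ct^2$, this follows from $\psi\le1$. Otherwise $\zeta_t$ equals its lower limit, so $\zeta_t\le\zeta(t)$, and (2.4) gives
$$1\le\zeta(t)m_t+\frac{cm_t}{1+m_t}.$$
The right side increases with $m_t$ and equals one at $t/(1-t)$. This proves the claim.

Since $\lambda_1(\Sigma)\ge1$, the claim implies
$$(1+m_t\psi_i)^{-1}\le e_t(v_i),\qquad\text{where } v_i=1-\psi_i/\lambda_1(\Sigma).\tag{3.10}$$
Both (3.9) and (3.10) also hold for $t=0$, with $\zeta_0=\infty$.

Replacing $\hat\zeta_t$ by $\zeta_t$ changes the vector $(ZZ'+n\zeta I)^{-1}Zy$ by at most
$$|\hat\zeta_t^{-1}-\zeta_t^{-1}|\,\lambda_1(H)^{1/2}\,\|y\|/\sqrt n$$
in norm. Every fixed positive or negative moment of $\lambda_1(H)$ is bounded for large $n$. For the negative moments, note that $n\lambda_1(H)$ dominates a $\chi_n^2$ variable. Thus the weights are square integrable, which gives unbiasedness, and
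$$E[(r(\hat\zeta_t)-r(\zeta_t))^2]=o(\sigma_y^2).$$

Since $\sigma_y^2\le K\tau^2$, Lemma 2.2 together with (3.9) and (3.10) bounds the expression in (2.3) by
$$\iint\frac{1+\sum_i\nu_ie_s(v_i)e_t(v_i)}{1-cst}\,d\theta(s)\,d\theta(t)+o(K).$$
By Lemma 2.1 (i), applied to $S/\lambda_1(\Sigma)$, the double integral equals $L_K(\theta,\omega)$ for some $\omega$. □

### 3.2. A lower bound for all estimators

The bound uses a prior which concentrates on the parameter set, a device that goes back to Pinsker (compare [5]). The prior is placed on the whole covariance matrix. It is constructed so that, after mixing, the first row of the data is exactly normal given the other rows.

THEOREM 3.2. *Assume (1.1). Fix $K_0>1$, $\alpha>0$ and a probability measure $\omega$ with finite support in $(0,1-1/K_0)$. Let $K=K_n\ge K_0$, where the sequence is bounded if $c=1$. Then, with $h_\omega$ computed for $K_n$,*
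$$\liminf_n\ R_n((1+\alpha)K_n)\int\frac{dF}{h_\omega}\ \ge1.$$

*Proof.* Take $\Sigma=\operatorname{diag}(I_{q-1},S)$, where $S$ has order $d+1$. Let all elements of $B$ vanish except one element $b$ in the last row. The first $q-1$ rows of $Y$ are then independent noise. In this proof the remaining rows are denoted by $y'$ and $Z$. They have $N=n+k$ columns, and only the coordinate $y_1$ has non-zero mean $b$.

*A covariance matrix of fixed order.* Let $\omega$ have masses $\omega_i$ at $v_1,\dots,v_J$. Put $V=\operatorname{diag}(v_i)$ and
$$\nu_i=Kv_i(\delta-v_i)\omega_i,\qquad\tau^{-2}=1+\sum_i\frac{\nu_i}{v_i},\qquad\beta_i=\tau\Big(\frac{\nu_i}{1-v_i}\Big)^{1/2}.$$
Let $S_0$, of order $J+1$, have regression parameters $\beta$, $\tau$ and $\Psi=I-V$. By Lemma 2.1 (ii), $S_0^{-1}\le KI$.

Choose a $J\times J$ matrix $\Phi$ with
$$\Phi\Phi'=\tau^{-2}\beta\beta'+V(I-V)^{-1}$$
and such that $\Lambda=\Phi^{-1}(cI-V)(\Phi')^{-1}$ is diagonal. This is possible since $\Phi$ may be multiplied on the right by an orthogonal matrix. The diagonal elements $\zeta_j$ of $\Lambda$ are positive.

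Put $f=-\tau^{-2}\Phi^{-1}\beta$. The Sherman-Morrison formula gives $f'f=\tau^{-2}-1$, and hence
$$S_0^{-1}=I+G_0G_0',\qquad G_0=\begin{pmatrix}f'\\ \Phi\end{pmatrix}.$$
The lower right block of $S_0=I-G_0(I+G_0'G_0)^{-1}G_0'$ is $I-V$. It follows that
$$I+G_0'G_0=\Phi'V^{-1}\Phi.\tag{3.11}$$

*The prior.* Let $\Gamma$: $d\times J$ have density proportional to
$$|V^{-1}-I+\Gamma'\Gamma|^{-N/2}\exp\{-\tfrac N2\operatorname{tr}\Gamma(cI-V)\Gamma'\},$$
and define
$$S^{-1}=I+GG',\qquad G=\begin{pmatrix}f'\\ \Gamma\Phi\end{pmatrix}.$$
For every $\Gamma$ we have $S\le I$ and $(S^{-1})_{11}=\tau^{-2}$. With $Q=\Gamma'\Gamma$, (3.11) gives
$$I+G'G=\Phi'(V^{-1}-I+Q)\Phi.\tag{3.12}$$

The density of $Q$ is proportional to $\exp\{Nu_N(Q)/2\}$, where
$$u_N(Q)=\frac{d-J-1}{N}\log|Q|-\log|V^{-1}-I+Q|-\operatorname{tr}(cI-V)Q.$$
This does not involve $K$. The functions $u_N$ converge locally uniformly. Their limit is strictly concave because $c\ge1$ and $V^{-1}-I>0$, and its gradient vanishes at $Q=I$. Uniformly for large $N$, $u_N$ tends to $-\infty$ at the boundary of the cone and at infinity, and $\int e^{u_N}dQ$ is bounded. Laplace's method therefore gives $Q\to I$ in probability.

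If $Q\le(1+\alpha)I$, then (3.11) and (3.12) imply $I\le S^{-1}\le(1+\alpha)KI$. Thus, with prior probability $1-o(1)$, the condition number of $\Sigma$ is at most $(1+\alpha)K$.

*The marginal distribution.* By (3.12), the determinant in the prior cancels the factor $|S|^{-N/2}$ in the likelihood, up to a constant. Let $a_j$ be the columns of $\Gamma\Phi$. At $b=0$, the joint density of these columns and the data is proportional to
$$\exp\Big[-\tfrac12\Big\{\|y\|^2+\operatorname{tr}Z'Z+\sum_j\big(\|f_jy+Z'a_j\|^2+N\zeta_j\|a_j\|^2\big)\Big\}\Big].$$
Integrating out the $a_j$ shows that $y$, given $Z$, is normal with inverse dispersion $\gamma(Z'Z/N)$, where
$$\gamma(x)=1+\sum_j\frac{f_j^2\zeta_j}{x+\zeta_j}=\tau^{-2}-x\tau^{-4}\beta'(x\Phi\Phi'+cI-V)^{-1}\beta.$$
The matrix being inverted is the sum of $x\tau^{-2}\beta\beta'$ and a diagonal matrix with elements $\{v_ix+(1-v_i)(c-v_i)\}/(1-v_i)$. A second use of the Sherman-Morrison formula gives
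$$\gamma(x)=\frac1{\tau^2h_\omega(x)}.\tag{3.13}$$

The columns are exchangeable at $b=0$. Hence the Fisher information for the location parameter $b$ in the marginal model is
$$\mathcal I_n=N^{-1}E[\operatorname{tr}\gamma(Z'Z/N)].$$
By (2.7), $\gamma$ is decreasing, and $1\le\gamma(x)\le\min\{K,1+a/x\}$ for a constant $a$ independent of $K$. Along any subsequence on which $K_n$ has a finite or infinite limit, $\gamma$ converges locally uniformly on $(0,\infty)$.

For each $\Gamma$, the dispersion of a column of $Z$ is at most $I$ and has at least $d-J$ unit eigenvalues. So $Z'Z$ lies between a $W_N(I,d-J)$ matrix and a $W_N(I,d)$ matrix. The Marchenko-Pastur theorem now gives
$$\mathcal I_n=\int\gamma\,dF+o(1),\qquad 1\le\int\gamma\,dF=O(1).\tag{3.14}$$
For bounded $K_n$, the required uniform integrability follows from $\gamma\le K_n$. For $c>1$, it follows from $\gamma\le1+a/x$, since $N^{-1}E[\operatorname{tr}(U/N)^{-2}]$ is bounded for both Wishart matrices $U$.

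*Conclusion.* Give $b$, independently of $\Gamma$, the density $M^{-1}\cos^2(\pi b/2M)$ on $[-M,M]$. Its Fisher information is $\pi^2/M^2$. The van Trees inequality [7] states that every estimator of $b$ has Bayes mean squared error at least $(\mathcal I_n+\pi^2/M^2)^{-1}$.

Apply this to the relevant element of any $\widehat B$, truncated to $[-M,M]$. Truncation does not increase the loss, and it bounds the loss by $4M^2$. Therefore
$$\tau^2R_n((1+\alpha)K)+4M^2o(1)\ge(\mathcal I_n+\pi^2/M^2)^{-1}.$$
Use (3.13) and (3.14), and let first $n$ and then $M$ tend to infinity. □

### 3.3. The minimax constant

THEOREM 3.3. *Assume (1.1).*

(i) *For every fixed $K>1$, $R_n(K)\to\varphi(c,K)$. With $\theta^*$ as in Lemma 2.4, also $\rho_K(\widetilde B_{\theta^*})\to\varphi(c,K)$.*

(ii) *If $c>1$, then*
$$\sup_{K>1}\Big|\frac{R_n(K)}{\varphi(c,K)}-1\Big|\to0.$$

*Proof.* Theorem 3.1 and Lemma 2.4 give the upper bound in (i). For the lower bound, apply Theorem 3.2 with $K_n=K_0=K/(1+\alpha)$ and the corresponding $\omega^*$. Then let $\alpha\to0$.

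Since $R_n$ is monotone in $K$ and $\varphi$ is continuous, the convergence is uniform on compact subsets of $(1,\infty)$. Both quantities lie between $1$ and $(K+1)^2/(4K)$, which takes care of $K$ near one. It remains to consider $K_n\to\infty$.

For $c>1$, the integrand of $L_K/K$ is
$$\frac{1-\delta+v(\delta-v)e_s(v)e_t(v)}{1-cst},$$
which is Lipschitz for $\delta,v\in[0,1]$ and $s,t\in[0,1/c]$. Let $(\theta_0,\omega_0)$ be the saddle point for a fixed $K_0$. Rescaling the variables shows that, uniformly for $K\ge K_0$, both
$$K^{-1}\max_vL_K(\theta_0,v)\qquad\text{and}\qquad K^{-1}\min_\theta L_K(\theta,\omega_0)$$
equal $\varphi(c,K_0)/K_0+O(1/K_0)$. The number $\varphi(c,K)/K$ lies between them.

Apply Theorem 3.1 to $\theta_0$. Apply Theorem 3.2 and Lemma 2.4 (i) to $\omega_0$ and $K_n/(1+\alpha)$. Letting $n\to\infty$, then $\alpha\to0$ and $K_0\to\infty$, gives $R_n(K_n)-\varphi(c,K_n)=o(K_n)$. Finally, $e_t\ge1-1/c$ implies $\varphi(c,K)\ge K\delta^2(1-1/c)^2/4$, and (ii) follows. □

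If $q$ is small compared with $n$, the value of $K$ need not be known.

COROLLARY 3.4. *If (1.1) holds and $q/n\to0$, there is one sequence of estimators $\widehat B$, unbiased for large $n$, such that $\rho_K(\widehat B)\to\varphi(c,K)$ for every fixed $K>1$.*

*Proof.* Enumerate the rationals greater than one as $K_1,K_2,\dots$. Choose $n_2=o(n)$ and $J\to\infty$ with $qJ=o(n_2)$. From $n-n_2$ columns of $X$, form the weights $w_1,\dots,w_J$ of the estimators in Theorem 3.3 (i) for $K_1,\dots,K_J$. Let the columns of $T$ be a basis of their joint column space, and let $W_2$ be the Wishart matrix of the other $n_2$ columns. Take
$$\widehat B=\widehat B\big(T(T'W_2T)^{-1}T'\big).$$
Given the first group of columns, Proposition 1.1 (ii) applies to the model reduced by $T'$. Together with the Gauss-Markov theorem, it bounds the conditional dispersion by
$$\frac{n_2-1}{n_2-1-qJ}\,I_k\otimes w_j'\Sigma w_j,\qquad j\le J.$$
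Thus $\limsup\rho_K(\widehat B)\le\varphi(c,K_j)$ for each $K_j\ge K$. Continuity of $\varphi$ and Theorem 3.3 (i) complete the proof. □

### 3.4. Evaluation of the constant

THEOREM 3.5. *If $c\ge9/8$ and $K>1$, then*
$$1-\frac1{\varphi(c,K)}=\max_{0\le b\le\delta}\frac{b(\delta-b)(c-\delta b)}{(1-b)(c-b)-(c-1)(1-\delta)b}.\tag{3.15}$$
*If $b$ is a maximizer, one may take $\theta^*$ with mass $(\varphi-1)(1-b)/b$ at $b/c$ and the remaining mass at $0$.*

*Proof.* For the point mass at $v\in(0,\delta)$,
$$\frac1{h_v(x)}=1-\frac{\delta-v}{1-v}\,\frac{x}{x+\zeta(t)},\qquad\text{where }\zeta(t)=\frac{c-v}{Kv}.\tag{3.16}$$
By (2.6), $\int x(x+\zeta(t))^{-1}dF=ct$. Put $b=ct$, so that $v=cb/\{b+K(1-b)(c-b)\}$. Substitution shows that $1-\int dF/h_v$ is the fraction in (3.15). It therefore suffices to show that a point mass is least favourable.

Let $v^*$ maximize $(\int dF/h_v)^{-1}$; it is an interior point. Let $\theta$ be the best reply given by Lemma 2.4 (i). It is supported on $\{0,t\}$, and its masses are read off from (3.16). The smooth function $L_K(\theta,v)$ lies above $(\int dF/h_v)^{-1}$ and touches it at $v^*$. Hence $v^*$ is a stationary point of $L_K(\theta,\cdot)$.

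Up to an additive constant,
$$L_K(\theta,v)=Kv(\delta-v)P(v),\qquad P(v)=\sum_{j=0}^2a_j(1-tv)^{-j},\quad a_j\ge0.$$
Give $j\in\{0,1,2\}$ probabilities proportional to the terms of $P(v)$. Since $j^2\le2j$ and $t\le1/c$,
$$(\log P)''=\frac{t^2}{(1-tv)^2}\,(D[j]+E[j])\le\frac{9}{4(c-v)^2}.$$

Write $v=\delta u$, so that $c-v\ge\delta(9/8-u)$. For $0<u<1$,
$$\Big(\frac1{u^2}+\frac1{(1-u)^2}\Big)^{1/2}\ge\frac1{13}\Big(\frac5u+\frac{12}{1-u}\Big)>\frac{3}{2(9/8-u)}.$$
The last inequality is equivalent to $100u^2-133u+45>0$, which holds because the discriminant is negative.

Thus $v(\delta-v)P(v)$ is strictly log-concave, and its stationary point $v^*$ is its maximum. So $\theta$ and the point mass at $v^*$ form a saddle point. □

Near $c=1$ the behaviour is different. For fixed $c>1$ the constant $\varphi$ is of order $K$, but the gain over ordinary least squares becomes unbounded as $c\to1$ and $K\to\infty$.

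THEOREM 3.6. *Let $c\ge1$ and $\epsilon=c-1+1/K$. As $\epsilon\to0$,*
$$\varphi(c,K)=\Big(\frac{\pi^2}4+o(1)\Big)\frac{K}{\log^2\epsilon}.$$

*Proof.* Put $l=\log(1/\epsilon)$ and $\psi=1-v$.

For the upper bound, let $\theta$ be the law of $t=1/(1+a)$, where $\log a$ is uniform and $l\epsilon\le a\le1/l$. The range of $\log a$ has length $l'=l-2\log l$. For small $\epsilon$ we have $t\le\delta/c$. If $s=1/(1+a')$ is another such point, then
$$\frac1{1-cst}\le\frac{1+o(1)}{a+a'},\qquad e_t(v)=\frac a{a+\psi},\qquad v(\delta-v)\le\psi.$$
Using $a+a'\ge2\sqrt{aa'}$ and $1/\epsilon\le K$, the part of $L_K(\theta,v)$ not involving $v$ is $O(K/l^3)$. The other part is at most
$$(1+o(1))\frac K{l'^2}\int_0^\infty\!\!\int_0^\infty\frac{\psi\,da\,da'}{(a+\psi)(a'+\psi)(a+a')}.$$
For every $\psi>0$ the double integral equals $\int_0^\infty(u^2-1)^{-1}\log u\,du=\pi^2/4$. Lemma 2.4 (ii) gives the upper bound.

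For the lower bound, fix a small $\alpha>0$. Choose $\omega$ so that $\log\psi$ is uniform and $\epsilon/\alpha\le\psi\le\alpha$. Then $v\ge1-\alpha$, $\delta-v\ge(1-\alpha)\psi$ and $c-v\le(1+\alpha)\psi$. With $x=r^2$ and $a_\alpha=(1-\alpha)^2/(1+\alpha)$,
$$h_\omega(r^2)\ge1+a_\alpha\frac Kl\int_{\epsilon/\alpha}^{\alpha}\frac{r^2\,d\psi}{r^2+\psi^2}.\tag{3.17}$$
Under $F$, the variable $r$ is at least $\sqrt c-1$, and its density is at most $(1+\sqrt c)/\pi$. Split $\int dF/h_\omega$ into three ranges.

For $\epsilon/\alpha^2\le r\le\alpha^2$, the integral in (3.17) is at least $r(\pi/2-2\alpha)$. This range contributes at most
$$\frac{1+\sqrt c}{\pi a_\alpha(\pi/2-2\alpha)}\,\frac{l^2}K.$$

The range $r>\alpha^2$ contributes $O(l/K)$, since $h_\omega$ is increasing.

The range $r<\epsilon/\alpha^2$ has probability $O(\epsilon)$. If $c-1\le1/K$, this is $O(1/K)$. Otherwise $r\ge\sqrt c-1\ge\epsilon/5$, and (3.17) bounds $h_\omega$ below by a constant multiple of $K\epsilon/l$. In both cases the contribution is $O(l/K)$.

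The implied constants depend only on $\alpha$. Let $\epsilon\to0$ and then $\alpha\to0$ in (1.2). □

Some restriction on $c$ in Theorem 3.5 is necessary. At $c=1$ the fraction in (3.15) is at most $b\{1-K^{-2}(1-b)^{-2}\}\le1-K^{-2/3}$. That formula would thus give $\varphi(1,K)\le K^{2/3}$, contradicting Theorem 3.6 for large $K$.

### 3.5. The Moore-Penrose estimator

The last result holds in finite samples.

THEOREM 3.7. *Let $r=p-n\ge1$, $n\ge q+2$, $K\ge1$ and $\Sigma=I_p-\delta A(A'A)^{-1}A'$. Then $\widehat B(W^+)$ is unbiased, and $D[\widehat B(W^+)]=\rho\,D[\widehat B(\Sigma^{-1})]$ with*
$$\rho=1+\frac{K^2r}{n-q-1}+\frac{n-q}{p(r+q-1)}\Big\{n+2Kr+\frac{K^2r(r+q+1)}{n-q-1}\Big\}.\tag{3.18}$$
*If, in addition, $p\ge n+q$, then*
$$\rho_K(\widehat B(W^+))\ge1+\sqrt2\,K>\rho_K(\widehat B(I_p)).$$

*Proof.* In canonical form, $\Sigma=\operatorname{diag}(K^{-1}I_q,I_d)$. Rotate the columns of $X$ so that $X_1=(T',0)$, with $T$: $q\times q$. Then $T'T\sim W_q(K^{-1}I,n)$, and $Z=(Z_1,Z_2)$, partitioned in the same way, is standard normal and independent of $T$. Put
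$$U=Z_2'Z_2,\qquad\Gamma=U^{-1}Z_2'Z_1,\qquad Z_\perp=Z_1-Z_2\Gamma,\qquad V=Z_\perp'Z_\perp,$$
and let $G=I+\Gamma'\Gamma$ and $P=TT'+V$. Here $V\sim W_q(I,r)$, and $T$, $V$ and $(U,\Gamma)$ are independent.

We have $W^+=X(X'X)^{-2}X'$ and
$$(X'X)^{-1}=\begin{pmatrix}I\\-\Gamma\end{pmatrix}P^{-1}(I,-\Gamma')+\begin{pmatrix}0&0\\0&U^{-1}\end{pmatrix}.$$
It follows that $w=W^+A(A'W^+A)^{-1}$ has upper block $I_q$ and lower block
$$w_2=(Z_\perp-Z_2U^{-1}\Gamma G^{-1}P)(T')^{-1}.$$
Since $Z_2'Z_\perp=0$,
$$w_2'w_2=T^{-1}\{V+PG^{-1}\Gamma'U^{-1}\Gamma G^{-1}P\}(T')^{-1}.$$

Given $U$, the columns of $\Gamma$ are independent $N(0,U^{-1})$. Multiplying the densities shows that $U$, given $\Gamma$, is $W_{n-q}((I+\Gamma\Gamma')^{-1},p)$. Together with $E[U]=dI$, this gives
$$E[U^{-1}\mid\Gamma]=\frac{I+\Gamma\Gamma'}{r+q-1},\qquad E[(I+\Gamma\Gamma')^{-1}]=\frac dpI.$$
Taking traces and using orthogonal invariance yields $E[I-G^{-1}]=(n-q)p^{-1}I_q$. Hence
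$$E[G^{-1}\Gamma'U^{-1}\Gamma G^{-1}]=\frac{n-q}{p(r+q-1)}I_q.$$

The remaining moments are $E[V]=rI$, $E[V^2]=r(r+q+1)I$, $E[T'T]=nK^{-1}I$ and $E[(T'T)^{-1}]=K(n-q-1)^{-1}I$. Inserting them in $KE[w'\Sigma w]=I+KE[w_2'w_2]$ gives (3.18).

If $r\ge q$, then $r+q-1\le2r$. Since also $n+2Kr\ge p$,
$$\rho\ge1+\frac{K^2r}{n-q}+\frac{n-q}{2r}\ge1+\sqrt2\,K.$$
Finally, $(K+1)^2/(4K)\le K$. □

As an illustration, let $q$ and $k$ be fixed, $c=2$ and $K=10$. The minimax ratio tends to approximately $2.78$, and ordinary least squares guarantees $3.025$. The ratio (3.18) for the Moore-Penrose estimator tends to $161.5$.

The moment bounds in [9] suggest that the main difficulty arises when $p$ is close to $n$. For relative efficiency the picture is different. At $\Sigma=I_p$, with $q$ fixed and $c>1$, (3.18) tends to $c^2/(c-1)$, which is large both near $c=1$ and for large $c$. On the other hand, $\varphi(c,K)$ is non-decreasing in $c$, by Theorem 3.3 and because observations can be discarded. Among the ratios $c\ge1$, the best guarantee is therefore available at $c=1$. The breakdown there is caused by the use of $W^+$.
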